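# Inverse optimal control can need exponentially less data than direct identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) rests on the belief that an expert is easier to learn from once it is known to be optimal. We quantify this for "averaged cost per stage" linear quadratic regulators with $n$ states. The plant is known and stable, the control weight is known, the process noise enters through the actuators, and the data are taken in steady state. The state cost and the measurement noise are bounded relative to the controllability Gramian. For every single-input plant and any fixed accuracy, $O((\log n)^3(\log\log n)^2)$ independent noisy snapshots of the state suffice to find a cost whose control gain predicts the expert and matches its performance. The estimator is based on convex optimization and uses neither controls nor transitions. If optimality is dropped, while the gain and the state covariance obey the same bounds, then on some single-input plants every method needs $\Omega(n)$ noise-free state–control pairs. For a fixed number of inputs greater than one, our bound is linear in an index that measures the imbalance between the input channels, up to logarithms of $n$ and of the plant's time constant. A family of two-input plants shows that this linear dependence is necessary.

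## 1. Introduction

Skilled behaviour, in humans as well as in machines, is often modelled as the solution of an optimal control problem. An observer who wants to predict or reproduce such behaviour has two options. One is to fit a feedback law to the data. The other, known as Inverse Optimal Control (IOC), is to fit an objective function and then compute the feedback law from it. Demonstrations are expensive, and a main argument for the second option is that the knowledge of optimality ought to replace some of the data.

For linear quadratic regulators the subject goes back to Kalman (1964), who characterized optimal single-input gains by a frequency-domain inequality. Once a gain has been identified, a matching cost can be found from linear matrix inequalities (Boyd et al., 1994; Priess et al., 2014). Zhang and Ringh (2023) point out that this two-step approach ignores optimality in its statistical step. For the averaged cost per stage problem they show that the cost is in general not identifiable, and they give a semidefinite program, built from second moments of noisy states, whose gain estimate is consistent. They also argue that IOC should be more efficient than direct identification of the closed loop, but do not prove it.

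Some evidence for such an advantage exists. Palan et al. (2020) report that an optimality constraint improves policy fitting in experiments. Feature matching (Abbeel and Ng, 2004) needs a number of demonstrations that is only logarithmic in the number of features, when the cost is a convex combination of finitely many bounded features (Syed and Schapire, 2007). For general linear reward classes, the rates of Schlaginhaufen and Kamgarpour (2026) are proportional to an effective parameter dimension. None of these results gives a sample size below $n$ for general quadratic costs. Counting parameters does not suggest one either, since optimal gains can have $n$ effective degrees of freedom, up to a constant factor (Example 2.7).

Our approach is to estimate the state covariance in spectral norm from far fewer than $n$ samples. For Toeplitz covariances, which correspond to a plant that is a pure delay line, this can be done by averaging diagonals (Cai et al., 2013), and $O(\log^2n)$ samples suffice (Eldar et al., 2019). The state covariances of a general plant also satisfy linear constraints (Georgiou, 2002), which have been used for estimation (Zorzi and Ferrante, 2012). In operator theory such matrices are known as truncated Toeplitz operators (Sarason, 2007). We are not aware of a polylogarithmic sample bound for them beyond the Toeplitz case.

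Our setting is narrower than that of Zhang and Ringh (2023). The plant is stable, the process noise enters through the actuators, the data are stationary, and the cost and noise obey the bounds in Assumptions 2.2 and 2.3. Within this setting there are three contributions:

1. We construct an IOC algorithm that, for **every** single-input plant, learns the expert to a fixed accuracy from $O((\log n)^3(\log\log n)^2)$ noisy snapshots. The constant does not depend on the plant (Theorem 3.7).
2. We show that without optimality $\Omega(n)$ samples are needed in the worst case, even if the plant is known and both states and controls are observed exactly (Proposition 2.5). Optimality thus reduces the worst-case sample complexity from linear to polylogarithmic.
3. For several inputs we prove a bound in which an imbalance index $\kappa$ takes the place of $n$, and we show that the dependence on $\kappa$ cannot be improved in general (Proposition 4.1).

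Section 2 formulates the problem and proves the lower bound for direct identification. Section 3 constructs and analyzes the algorithm. Section 4 treats a two-input example, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $^*$ is the conjugate transpose. The variable $\zeta$ ranges over the unit circle, and $\int$ denotes the mean over that circle. $H^2$ is the Hardy space of $\mathbb C^m$-valued functions, and $P_+$ is the orthogonal projection of $L^2$ onto it. $C$ and $c_0$ denote positive absolute constants whose values may change from line to line.

## 2. Problem formulation and sample complexity discussions

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=x_t+v_t,\tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The expert knows $x_t$ and minimizes the long-run average of $\mathbb E[x_t^T\bar Qx_t+\|u_t\|^2]$. The observer sees only $y_t$.

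**Assumption 2.1 (Dynamics).** The pair $(A,B)$ is known and controllable, $A$ is Schur stable, and $B$ has full column rank.

We use state coordinates in which the controllability Gramian is the identity, that is,

$$AA^*+BB^*=I.\tag{2}$$

**Assumption 2.2 (Noise).** $w_t=BS_w\xi_t$ and $v_t=S_v\xi_t'$, where $S_w$ and $S_v$ are known real matrices of norm at most one. The sequence $(\xi_t,\xi_t')$ is i.i.d. All its scalar entries are independent, with mean zero, variance one and fourth moment at most a known $\mu\ge3$.

**Assumption 2.3 (Bounded cost).** $\bar Q\succeq0$ and $\operatorname{tr}\bar Q\le L$ for a known $L\ge1$.

Let $\Sigma_w$ and $\Sigma_v$ be the noise covariances. In coordinates with Gramian $\Gamma$, the bounds on the measurement noise and the cost read $\Sigma_v\preceq\Gamma$ and $\operatorname{tr}(\bar Q\Gamma)\le L$. Thus $L$ bounds the cost of applying no control under unit actuator noise. No rank or sparsity is imposed on $\bar Q$. If $\|S_w\|^2$ and $\|S_v\|^2$ are bounded by $\nu$ instead of one, a rescaling of all signals multiplies our error bound by $\nu$.

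We recall some standard facts (Anderson and Moore, 1990; Lancaster and Rodman, 1995). For a stabilizing gain $K$, let $\Sigma_K$ be the stationary state covariance under $u_t=Kx_t$, and let

$$J_Q(K)=\operatorname{tr}\big((Q+K^TK)\Sigma_K\big).$$

For every $Q\succeq0$ the discrete-time algebraic Riccati equation has a stabilizing solution $P(Q)\succeq 0$, which is continuous in $Q$. Writing $P=P(Q)$, the optimal gain is $K(Q)=-(I+B^TPB)^{-1}B^TPA$ and the optimal cost is $J^\star(Q)=\operatorname{tr}(P\Sigma_w)$. Moreover,

$$J_Q(K)-J^\star(Q)=\operatorname{tr}\big((I+B^TPB)(K-K(Q))\Sigma_K(K-K(Q))^T\big).\tag{3}$$

We write $\bar K=K(\bar Q)$ and $\bar\Sigma=\Sigma_{\bar K}$. The mean square error made by $\hat K$ in predicting the actions of an expert with gain $K$ is

$$\operatorname{err}(\hat K,K)=\operatorname{tr}\big((\hat K-K)\Sigma_K(\hat K-K)^T\big).$$

For a bounded measurable function $\Phi$ on the circle, with Hermitian $m\times m$ values, define

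$$F(z)=B^*(I-zA^*)^{-1},\qquad T_\Phi=\int F^*\Phi F .$$

By (2), $\int F^*F=I$. Hence $f\mapsto Ff$ is an isometry from $\mathbb C^n$ into $H^2$. The next lemma is Kalman's inequality in the form that we need.

**Lemma 2.4.** *Under Assumptions 2.1–2.3, $\bar\Sigma=T_\Phi$ for some $\Phi$ with $\|\Phi\|_\infty\le1+L$. Moreover, $\bar\Sigma\preceq(1+L)I$ and $\|\bar K\|_F^2\le L$.*

*Proof.* Let $G=(\zeta I-A)^{-1}B=\bar\zeta F^*$, $W=I-\bar KG$ and $\bar P=P(\bar Q)$. The return difference identity states that

$$W^*(I+B^T\bar PB)W=I+G^*\bar QG .$$

Comparison with zero control gives $\bar P\preceq\sum_k(A^T)^k\bar QA^k$, so $\operatorname{tr}(B^T\bar PB)\le\operatorname{tr}\bar Q\le L$. Therefore $\|W^{-1}\|^2\le1+L$. Since $(\zeta I-A-B\bar K)^{-1}B=GW^{-1}$, we can take $\Phi=W^{-1}S_wS_w^T(W^{-1})^*$, and the bound on $\bar\Sigma$ follows. Finally, integrating the trace of $W^*W\preceq I+G^*\bar QG$ gives $m+\|\bar K\|_F^2\le m+L$. ∎

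Direct identification does not assume that the gain is optimal. For a fair comparison, we grant it the plant, the bounds on the gain and the covariance from Lemma 2.4 with $L=1$, and exact observations.

**Proposition 2.5.** *For every $n\ge3$ there is a single-input plant satisfying Assumption 2.1 and (2), with Gaussian noise and $S_w=1$, for which the following holds. Let $\hat K$ be any estimator based on $M$ independent stationary records $(x_t,u_t)_{t=1}^N$, where $MN\le(n-2)/20$. Then there is a stabilizing gain $K$, with $\|K\|_F\le1$ and $\frac12I\preceq\Sigma_K\preceq2I$, under which*

$$\mathbb P\big(\operatorname{err}(\hat K,K)\ge\tfrac1{16}\big)\ge\tfrac13 .$$

*Proof.* Take $\beta>0$ small and $\rho=\sqrt{1-\beta^2}$. Let

$$q_t=\rho q_{t-n}+\beta(u_t+\xi_t),\qquad x_t=(q_{t-1},\dots,q_{t-n})^T.$$

This plant satisfies Assumption 2.1 and (2). Put $d=\lfloor(n-1)/2\rfloor$. For $c\in\mathbb R^d$ with $\|c\|=\frac12$, define

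$$K_cx=c^Tr(x),\qquad r(x)=(x_j-\rho x_{n-j})_{j=1}^d,$$

where subscripts on $x$ now denote entries. Then $\|K_c\|_F\le1$, and the first $d$ entries of $K_c$ equal $c$.

We first show that the state distribution hardly depends on $c$. For small $\beta$, the polynomial $a(z)=1-\beta\sum_jc_jz^j$ has no zeros in the closed unit disc. Hence $\vartheta(z)=z^na(1/z)/a(z)$ is analytic there and has modulus one on the circle. In closed loop, $q_t$ is an autoregression with polynomial $a(1-\rho\vartheta)$. It is therefore stable, with spectral density

$$\frac{1-\rho^2}{|a|^2|1-\rho\vartheta|^2}=\frac1{|a|^2}+2\operatorname{Re}\sum_{k\ge1}\rho^k\,\frac{\zeta^n\vartheta^{k-1}}{a^2}.$$

The last term has no Fourier coefficients of order less than $n$ in absolute value. So $\Sigma_{K_c}$ is the $n\times n$ Toeplitz matrix of $|a|^{-2}$, which tends to $I$ uniformly in $c$ as $\beta\to0$. Fix $\beta$ so small that $\frac12I\preceq\Sigma_{K_c}\preceq2I$, and that $\mathcal N(0,\Sigma_{K_c})^{\otimes n}$ is within total variation distance $1/15$ of $\mathcal N(0,I)^{\otimes n}$. At a cost of $1/15$ in probability, we may then assume that all records start from $\mathcal N(0,I)$.

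Draw $c$ uniformly from its sphere, and condition on the initial states and the noise. The data are then determined by $MN$ measurements $c^Tr$, where each $r$ is a function of the earlier measurements. Orthonormalize the vectors $r$ successively, revealing an arbitrary new direction whenever $r$ is in the span of the previous directions. By induction, after each step the unrevealed part of $c$ is conditionally uniform on a sphere in the orthogonal complement. In particular, each revealed coordinate has mean square $1/(4d)$.

Let $c_\perp$ be the final unrevealed part. Since $MN\le d/10$, Markov's inequality gives $\|c_\perp\|^2\ge\frac18$ with probability at least $\frac45$. By symmetry, $\|\hat K-K_c\|_F\ge\|c_\perp\|$ with conditional probability at least $\frac12$. Thus $\operatorname{err}(\hat K,K_c)\ge\frac1{16}$ with probability at least $\frac25-\frac1{15}=\frac13$ on average over $c$, and hence for some $c$. ∎

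One might suspect that optimal gains are easier to learn simply because there are few of them. This is not so. We first construct a large family of bounded polynomials.

**Lemma 2.6.** *For $n\ge C$ there are at least $e^{c_0n}$ real polynomials $c(z)=\sum_{j=1}^{n-1}c_jz^j$ with $|c(\zeta)|\le1$, whose coefficient vectors have mutual distances at least $c_0$.*

*Proof.* Let $d=\lfloor n/2\rfloor$, let $\zeta_k=e^{2\pi\mathrm ik/d}$ for $k\in\mathbb Z/d\mathbb Z$, and let $\phi(\zeta)=d^{-2}|1+\zeta+\dots+\zeta^{d-1}|^2$. Then $\sum_k\phi(\zeta/\zeta_k)=1$. For signs $\sigma_k=\sigma_{-k}$, the polynomial $c(\zeta)=\zeta^d\sum_k\sigma_k\phi(\zeta/\zeta_k)$ has the required form and bound, and $c(\zeta_k)=\sigma_k$. Parseval's identity on the $2d$-th roots of unity gives $\|c-c'\|^2\ge(2d)^{-1}\sum_k(\sigma_k-\sigma_k')^2$. Now apply the Varshamov–Gilbert bound (Tsybakov, 2009, Lem. 2.9) to the free signs, of which there are at least $d/2$. ∎

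**Example 2.7.** Consider the delay line $x_t=(e_{t-1},\dots,e_{t-n})^T$ with $e_t=u_t+\xi_t$. For $c$ as in Lemma 2.6, the gain $K_cx=\frac13\sum_jc_jx_j$ is stabilizing. By the Fejér–Riesz theorem there is a real polynomial $p$ of degree less than $n$ with $|p|^2=\frac94|1-c/3|^2-1$ on the circle. Identify $p$ with its coefficient vector and put $Q=pp^T$. Then $\operatorname{tr}Q\le\frac32$, and the average cost of any stabilizing gain is

$$\tfrac94\mathbb E(e_t-K_cx_t)^2-\mathbb Ee_t^2+\mathbb Eu_t^2=\tfrac54+\tfrac94\mathbb E(u_t-K_cx_t)^2 .$$

Hence $K_c=K(Q)$. So Assumption 2.3, with $L=\frac32$, allows exponentially many well-separated optimal gains.

Since $\bar Q$ itself is in general not identifiable, we judge an estimated cost by the behaviour that it generates.

**Problem 2.8.** *Under Assumptions 2.1–2.3, let $y^1,\dots,y^M$ be independent copies of a single observation $y_t$ of the expert in steady state. Find $\hat Q\succeq0$ such that, for $\hat K=K(\hat Q)$, both the prediction error $\operatorname{err}(\hat K,\bar K)$ and the excess cost $J_{\bar Q}(\hat K)-J^\star(\bar Q)$ are small.*

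## 3. IOC algorithm

The algorithm first builds an estimate $\hat\Sigma$ of $\bar\Sigma$, and then solves one semidefinite program. The sample covariance has rank at most $M$, so it cannot serve as $\hat\Sigma$ when $M\ll n$. Most of this section is devoted to its replacement.

### 3.1. Construction of the estimator

Given a real symmetric $\hat\Sigma$, let $(\hat Q,\hat P)$ solve

$$\begin{aligned}\min_{Q,P\succeq0}\quad&\operatorname{tr}(Q\hat\Sigma)-\operatorname{tr}(P\Sigma_w)\\ \text{s.t.}\quad&\begin{bmatrix}I+B^TPB&B^TPA\\A^TPB&A^TPA+Q-P\end{bmatrix}\succeq0,\qquad\operatorname{tr}Q\le L.\end{aligned}\tag{4}$$

This is the steady-state form of the program of Zhang and Ringh (2023), with a trace bound in place of their norm bounds.

To obtain $\hat\Sigma$, we apply to each sample a linear map that nearly fixes the matrices $T_\Phi$ but suppresses noise. Call a random Hermitian matrix $Z$ *normalized* if $\mathbb E|\operatorname{tr}(YZ)|^2\le\|Y\|_F^2$ for all complex matrices $Y$.

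**Definition 3.1.** A real-linear map $\mathcal E$ on the Hermitian $n\times n$ matrices is an *$(\eta,V)$-denoiser* if

- $\|\mathcal E(T_\Phi)-T_\Phi\|\le\eta\|\Phi\|_\infty$ for every $\Phi$, and
- $\|\mathbb E[\mathcal E(Z)^2]\|\le V$ for every normalized $Z$.

The identity map is a $(0,n)$-denoiser, and our goal is to make $V$ polylogarithmic. The construction and its analysis apply to complex pairs $(A,B)$ as well. They involve the two numbers

$$\tau=\max_{\zeta}\|F(\zeta)\|^2,\qquad \kappa=\sup_{|z|<1}\frac{\lambda_{\max}(F(z)F(z)^*)}{\lambda_{\min}(F(z)F(z)^*)}.$$

The first is a time constant. Indeed, $F^*F=(I-\bar\zeta A)^{-1}+(I-\zeta A^*)^{-1}-I$ on the circle, and taking the trace gives $1\le\tau\le2n/(1-\varrho)$, where $\varrho$ is the spectral radius of $A$. The second measures the imbalance between the input channels. It equals one if $m=1$, and also if the plant consists of $m$ copies of one single-input plant, however the cost couples them.

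*A constraint on state covariances.* Take a polar decomposition $A=(AA^*)^{1/2}U$ with $U$ unitary. By (2), $A-U$ has rank at most $m$, and $A^*g=U^*g$ whenever $B^*g=0$. For $|z|<1$ let $R_z=A^*(I-zA^*)^{-1}$. The definition of $F$ gives

$$F(\zeta)=F(z)+(\zeta-z)F(\zeta)R_z.\tag{5}$$

If $B^*g=0$, then $F(\zeta)g=\zeta F(\zeta)A^*g$. Thus, for every complex $z$,

$$\overline{(\zeta-z)}\,F(\zeta)g=F(\zeta)(U-zI)^*g.\tag{6}$$

Insert (5) into $g^*T_\Phi=\int(Fg)^*\Phi F$ and use (6). With $h=\int F^*\Phi$, we obtain

$$g^*T_\Phi-g^*(U-zI)T_\Phi R_z=g^*hF(z)\qquad(B^*g=0,\ |z|<1).\tag{7}$$

At $z=0$ this is the constraint of Georgiou (2002), which is dual to the cost ambiguity in Zhang and Ringh (2023, Prop. 2.6). We use it when $g$ is concentrated at frequencies near $z$. Then $g^*(U-zI)$ is small, and the right-hand side has only $m$ unknown coefficients. So a whole row of $T_\Phi$ can be estimated with little noise.

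*A multiresolution adapted to the plant.* The unitary $U$ is a perturbation of the type studied by Clark (1972), and we use Haar wavelets for its spectral measure. Let $\mathscr A_j$ be the partition of the circle into $2^j$ half-open dyadic arcs. For $\alpha\in\mathscr A_j$ with midpoint $\zeta_\alpha$, put

$$|\alpha|=2^{-j},\qquad z_\alpha=(1-|\alpha|)\zeta_\alpha,\qquad F_\alpha=F(z_\alpha),\qquad R_\alpha=R_{z_\alpha}.$$

Let $E_\alpha$ be the spectral projection of $U$ for the arc $\alpha$. Let $\Pi_j$ be the orthogonal projection onto $\bigoplus_{\alpha\in\mathscr A_j}\operatorname{ran}(E_\alpha B)$. These spaces increase with $j$, starting from $\operatorname{ran}B$. For $\alpha\in\mathscr A_j$ define

$$D_\alpha=E_\alpha(\Pi_{j+1}-\Pi_j),\qquad\bar\Pi_j=\tfrac12(\Pi_j+\Pi_{j+1}).$$

Since $E_\alpha$ commutes with $\Pi_j$ and $\Pi_{j+1}$, each $D_\alpha$ is an orthogonal projection. It has rank at most $2m$ and satisfies $D_\alpha B=0$. The ranges of the $D_\alpha$, over all levels, are mutually orthogonal.

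Fix a threshold $s\in(0,1]$. Call $\alpha$ *active* if $(1-|z_\alpha|^2)\|F_\alpha\|_F^2\ge s$. Let $\Theta_\alpha$ be the orthogonal projection onto $\operatorname{ran}F_\alpha^*$ if $\alpha$ is active, and let $\Theta_\alpha=0$ otherwise. With $\ell=\lceil\log_2(5\tau)\rceil$, define

$$\begin{aligned}\mathcal E_\alpha(S)&=D_\alpha S\Theta_\alpha+D_\alpha(U-z_\alpha I)SR_\alpha(I-\Theta_\alpha),\\ \mathcal G(S)&=\sum_{j=0}^{\ell-1}\sum_{\alpha\in\mathscr A_j}\mathcal E_\alpha(S)\bar\Pi_j,\\ \mathcal E(S)&=\Pi_0S\Pi_0+\mathcal G(S)+\mathcal G(S)^*.\end{aligned}\tag{8}$$

The double sum has at most $n\ell$ non-zero terms.

*Averaging the samples.* Since only fourth moments are assumed, we use the robust mean of Minsker (2018). Let $\psi(r)=\operatorname{sign}(r)\log(1+|r|+r^2/2)$, applied to Hermitian matrices through their eigenvalues. Given an $(\eta,V)$-denoiser $\mathcal E$ with $V\ge1$, and a failure probability $\delta$, put

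$$\hat\Sigma=\operatorname{Re}\frac1{M\lambda}\sum_{i=1}^M\psi\big(\lambda\,\mathcal E(y^iy^{iT}-\Sigma_v)\big),\tag{9}$$

where the real part is taken entrywise, and

$$\sigma^2=8\mu(1+L)^2V,\qquad\lambda=\sigma^{-1}\sqrt{2\log(2n/\delta)/M}.$$

### 3.2. Statistical analysis

We first show that accuracy of $\hat\Sigma$ in spectral norm is all that is needed. The argument is a form of feature matching.

**Lemma 3.2.** *Problem (4) has a solution. For every solution, $\hat K=K(\hat Q)$ satisfies*

$$\operatorname{err}(\hat K,\bar K)+J_{\bar Q}(\hat K)-J^\star(\bar Q)\le2L\|\hat\Sigma-\bar\Sigma\| .$$

*Proof.* Take the inner product of the matrix in (4) with the stationary covariance of $(u_t,x_t)$ under the gain $K(Q)$. This gives $\operatorname{tr}(P\Sigma_w)\le J^\star(Q)$, and equality holds at the feasible point $P=P(Q)$. So (4) amounts to minimizing the continuous function $\operatorname{tr}(Q\hat\Sigma)-J^\star(Q)$ over a compact convex set.

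Put $\Delta=\bar Q-\hat Q$ and $Q_r=\hat Q+r\Delta$ for $0<r\le1$. Optimality of $\hat Q$, and the inequality $J^\star(\hat Q)\le J_{\hat Q}(K(Q_r))$, give

$$r\operatorname{tr}(\Delta\hat\Sigma)\ge J^\star(Q_r)-J^\star(\hat Q)\ge r\operatorname{tr}(\Delta\Sigma_{K(Q_r)}).$$

Dividing by $r$ and letting $r\to0$ yields $\operatorname{tr}(\Delta\Sigma_{\hat K})\le\operatorname{tr}(\Delta\hat\Sigma)$. Therefore

$$\big[J_{\hat Q}(\bar K)-J^\star(\hat Q)\big]+\big[J_{\bar Q}(\hat K)-J^\star(\bar Q)\big]=\operatorname{tr}\big(\Delta(\Sigma_{\hat K}-\bar\Sigma)\big)\le2L\|\hat\Sigma-\bar\Sigma\|.$$

By (3), the first bracket is at least $\operatorname{err}(\hat K,\bar K)$. ∎

The next lemma collects the properties of the multiresolution.

**Lemma 3.3.** *It holds that $\Pi_\ell=I$. Moreover, for every $j\ge0$,*

$$\sum_{\alpha\in\mathscr A_j}\big(|\alpha|^2R_\alpha^*R_\alpha+|\alpha|F_\alpha^*F_\alpha\big)\preceq CI,\tag{10}$$

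$$|\alpha|^2\|R_\alpha\Pi_{j+1}\|_F^2\le Cm\qquad(\alpha\in\mathscr A_j).\tag{11}$$

*Proof.* If $\Pi_\ell\ne I$, there are $\alpha\in\mathscr A_\ell$ and a unit vector $g=E_\alpha g$ with $B^*g=0$. By (6),

$$\int|\zeta-\zeta_\alpha|^2\|Fg\|^2=\|(U-\zeta_\alpha I)^*g\|^2\le\pi^2|\alpha|^2 .$$

So at least $3/4$ of the mass of $\|Fg\|^2$ lies in the set $\{|\zeta-\zeta_\alpha|\le2\pi|\alpha|\}$, which has measure at most $\pi|\alpha|$. This gives $3/4\le\pi\tau2^{-\ell}\le\pi/5$, a contradiction.

For (10), apply (5) to a vector $f$ and divide by $\zeta-z$. One term on the right lies in $H^2$ and the other is orthogonal to $H^2$. Hence

$$\int\frac{\|Ff\|^2}{|\zeta-z|^2}=\|R_zf\|^2+\frac{\|F(z)f\|^2}{1-|z|^2}.$$

Set $z=z_\alpha$, multiply by $|\alpha|^2$, and sum over $\mathscr A_j$. We have $1-|z_\alpha|^2\le2|\alpha|$ and

$$3|\zeta-z_\alpha|\ge|\alpha|+|\zeta-\zeta_\alpha|.\tag{12}$$

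The latter implies $\sum_\alpha|\alpha|^2|\zeta-z_\alpha|^{-2}\le C$ for every $\zeta$, and (10) follows.

For (11), note that

$$R_z-(U-zI)^{-1}=(I-zA^*)^{-1}(A-U)^*(I-zU^*)^{-1}.$$

This matrix has rank at most $m$. Its norm is at most $2/(1-|z|)$, because both terms on the left have norm at most $1/(1-|z|)$. Finally, $\operatorname{ran}\Pi_{j+1}$ has at most $m$ dimensions in each $\operatorname{ran}E_{\alpha'}$ with $\alpha'\in\mathscr A_{j+1}$. By (12),

$$\|(U-z_\alpha I)^{-1}\Pi_{j+1}\|_F^2\le m\sum_{\alpha'\in\mathscr A_{j+1}}\sup_{\zeta\in\alpha'}|\zeta-z_\alpha|^{-2}\le Cm|\alpha|^{-2}.\qquad∎$$

On inactive arcs, (8) discards the right-hand side of (7). To bound the resulting bias we use some facts about model spaces (see, e.g., Nikolski, 2002). The space $\{Ff:f\in\mathbb C^n\}$ is invariant under the backward shift. By the Beurling–Lax theorem it equals $H^2\ominus\theta H^2$ for a square rational inner function $\theta$. The orthogonal projection onto it is $P_\theta=P_+-\theta P_+\theta^*$, and

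$$(1-|z|^2)F(z)F(z)^*=I-\theta(z)\theta(z)^*.$$

For an automorphism $b$ of the disc, the map $\phi\mapsto\sqrt{b'}\,(\phi\circ b)$ is unitary on $L^2$. It takes the model space of $\theta$ onto that of $\theta\circ b$.

**Lemma 3.4.** *If $|z|<1$ and $(1-|z|^2)\|F(z)\|_F^2\le s\le1$, then for every $f\in\mathbb C^n$,*

$$\int\frac{\sqrt{1-|z|^2}}{|\zeta-z|}\,\|Ff\|\le C\sqrt s\,\log(e/s)\,\|f\| .$$

*Proof.* Let $b(\zeta)=(\zeta+z)/(1+\bar z\zeta)$. The left-hand side is the $L^1$ norm of $\sqrt{b'}\,(Ff)\circ b$. Replacing $\theta$ by $\theta\circ b$, we may therefore assume that $z=0$. By duality it is enough to show that $\|P_\theta\phi\|_2\le C\sqrt s\log(e/s)$ whenever $\|\phi\|_\infty\le1$.

Multiply $\theta$ on the right by a constant unitary matrix, so that $0\preceq\theta(0)\preceq I$. Then

$$\int\|I-\theta\|_F^2=2\operatorname{tr}(I-\theta(0))\le2\operatorname{tr}(I-\theta(0)^2)\le2s.$$

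Write

$$P_\theta\phi=(I-\theta)P_+\phi+\theta P_+\big((I-\theta^*)\phi\big).$$

The second term has $L^2$ norm at most $\sqrt{2s}$. For the first, let $p=2+\log(e/s)$ and $1/q=1/2-1/p$. Since $\|I-\theta\|\le2$ pointwise, we have $\|I-\theta\|_q\le2s^{1/q}\le2e\sqrt s$. M. Riesz's inequality gives $\|P_+\phi\|_p\le Cp$, and for Hilbert-space-valued functions its constant does not depend on the dimension. Hölder's inequality finishes the proof. ∎

We can now show that (8) has the required properties.

**Proposition 3.5.** *Let $0<\eta\le\frac18$ and $s=c_0\eta^2/(\ell\log^2(\ell/\eta))$, with $c_0$ small enough. Then (8) is an $(\eta,V)$-denoiser with*

$$V=C\kappa m^2\eta^{-2}\ell^2\log^2(\ell/\eta).\tag{13}$$

*Proof.* *Bias.* Let $T=T_\Phi$ with $\|\Phi\|_\infty\le1$. We telescope $\Pi_jT\Pi_j$ over $j$, as in Beylkin et al. (1991). Since $\Pi_\ell=I$,

$$T=\Pi_0T\Pi_0+\sum_{j<\ell}\sum_{\alpha\in\mathscr A_j}\big(D_\alpha T\bar\Pi_j+\bar\Pi_jTD_\alpha\big).$$

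By (7), $D_\alpha T-\mathcal E_\alpha(T)=D_\alpha hF_\alpha(I-\Theta_\alpha)$, which vanishes if $\alpha$ is active. Hence $T-\mathcal E(T)=\Xi+\Xi^*$, where

$$\Xi=\sum_{j<\ell}\ \sum_{\alpha\in\mathscr A_j\text{ inactive}}D_\alpha hF_\alpha\bar\Pi_j .$$

Let $\alpha$ be inactive and let $g\in\operatorname{ran}D_\alpha$ be a unit vector. The vector $\tilde g=(U-z_\alpha I)^*g$ has norm at most $(1+\pi)|\alpha|$. By (6) and Lemma 3.4,

$$\|g^*h\|\le\int\|Fg\|=\int\frac{\|F\tilde g\|}{|\zeta-z_\alpha|}\le C\sqrt{|\alpha|s}\,\log(e/s).$$

The same bound therefore holds for $\|D_\alpha h\|$. Orthogonality of the ranges of the $D_\alpha$, together with (10), gives

$$\|\Xi f\|^2\le Cs\log^2(e/s)\sum_{j<\ell}\sum_{\alpha\in\mathscr A_j}|\alpha|\,\|F_\alpha\bar\Pi_jf\|^2\le C\ell s\log^2(e/s)\|f\|^2 .$$

For the stated $s$, this implies $2\|\Xi\|\le\eta$.

*Variance.* Let $Z$ be normalized. The matrix $\mathcal G(Z)$ is the sum of two matrices of the form $\mathcal X=\sum_{j,\alpha}X_\alpha ZY_\alpha$, where

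$$(X_\alpha,Y_\alpha)=(D_\alpha,\ \Theta_\alpha\bar\Pi_j)\quad\text{or}\quad\big(|\alpha|^{-1}D_\alpha(U-z_\alpha I),\ |\alpha|R_\alpha(I-\Theta_\alpha)\bar\Pi_j\big).$$

In both cases $X_\alpha=D_\alpha X_\alpha E_\alpha$, $\|X_\alpha\|\le C$ and $\|X_\alpha\|_F^2\le Cm$.

If $\alpha$ is active, then $\lambda_{\min}(F_\alpha F_\alpha^*)\ge s/(2m\kappa|\alpha|)$. So $\Theta_\alpha\preceq(2m\kappa/s)|\alpha|F_\alpha^*F_\alpha$ for every $\alpha$. Using (10), (11) and $|\alpha|\|R_\alpha\|\le1$, we obtain in both cases

$$\sum_{\alpha\in\mathscr A_j}\|Y_\alpha f\|^2\le\frac{Cm\kappa}s\|f\|^2,\qquad\|Y_\alpha\|_F^2\le Cm .$$

The ranges of the $X_\alpha$ are mutually orthogonal and $Z$ is normalized. Hence

$$\mathbb E\|\mathcal Xf\|^2\le\sum_{j,\alpha}\|X_\alpha\|_F^2\|Y_\alpha f\|^2\le\frac{C\ell m^2\kappa}s\|f\|^2 .$$

For the adjoint, fix a level $j$. The rows $f^*X_\alpha$, $\alpha\in\mathscr A_j$, are mutually orthogonal because $X_\alpha=X_\alpha E_\alpha$. Applying the normalization of $Z$ to each entry gives

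$$\mathbb E\Big\|\sum_{\alpha\in\mathscr A_j}f^*X_\alpha ZY_\alpha\Big\|^2\le\sum_{\alpha\in\mathscr A_j}\|f^*X_\alpha\|^2\|Y_\alpha\|_F^2\le Cm\|(\Pi_{j+1}-\Pi_j)f\|^2 .$$

The Cauchy–Schwarz inequality over the levels then yields $\mathbb E\|\mathcal X^*f\|^2\le C\ell m\|f\|^2$. Finally, $\mathbb E\|\Pi_0Z\Pi_0f\|^2\le m\|f\|^2$. Altogether $\mathbb E\|\mathcal E(Z)f\|^2\le C\ell m^2\kappa s^{-1}\|f\|^2$ for all $f$, which is (13). ∎

The depth $\ell$ is large if the plant has poles very close to the unit circle. For one input, this dependence can be removed by treating clusters of poles separately.

**Proposition 3.6.** *If $m=1$ and $0<\eta\le\frac18$, there is an $(\eta,V)$-denoiser for which (13) holds with $\kappa=1$ and with $\ell$ replaced by $\log(n/\eta)$.*

*Proof.* Here $\theta$ is a Blaschke product with zeros $a_1,\dots,a_n$. Put $t_k=1-|a_k|^2$. Every ordering of the zeros gives an orthonormal basis of the model space, the Takenaka–Malmquist basis

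$$\phi_k(z)=\frac{\sqrt{t_k}}{1-\bar a_kz}\prod_{i<k}\frac{z-a_i}{1-\bar a_iz}.$$

We use two observations. First, a principal block of $T_\Phi$ on consecutive indices is the matrix $T_\Phi$ for the model space of those zeros alone, because the common unimodular factor cancels. Second, denoisers carry over under a change of orthonormal basis, and also under an automorphism $b$ of the disc, which only replaces $\Phi$ by $\Phi\circ b$.

Let $\|\Phi\|_\infty\le1$, and define

$$d_{jk}=\frac{t_jt_k}{|1-\bar a_ja_k|^2}=\Big(1+\frac{|a_j-a_k|^2}{t_jt_k}\Big)^{-1}\le\frac{4t_k}{t_j}.$$

An automorphism that moves $a_j$ to zero moves $a_k$ to a point of modulus $r$, where $1-r^2=d_{jk}$. Thus, for any ordering,

$$|(T_\Phi)_{jk}|\le\int|\phi_j||\phi_k|=\int\frac{\sqrt{1-r^2}}{|1-r\zeta|}\le Cd_{jk}^{1/4}.$$

Let $\Lambda=(Cn/\eta)^4$ with $C$ large, and call $j$ and $k$ *neighbours* if $d_{jk}\ge4/\Lambda$. Entries between non-neighbours have modulus at most $\eta/(8n)$. Deleting any set of them changes the matrix by at most $\eta/8$ in norm. Neighbours satisfy

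$$t_k/t_j\ge1/\Lambda,\qquad|a_j-a_k|^2\le\Lambda t_jt_k.$$

Order the zeros by the bands $\mathcal B_i=\{k:\Lambda^{-i-1}<t_k\le\Lambda^{-i}\}$, $i\ge0$. Neighbours lie in equal or adjacent bands, so $T_\Phi$ is within $\eta/8$ of its block-tridiagonal part. That part equals $T^{(1)}+T^{(2)}-T^{(3)}$, where the three terms are the block-diagonal parts for the partitions

$$\{\mathcal B_0\cup\mathcal B_1,\ \mathcal B_2\cup\mathcal B_3,\dots\},\qquad\{\mathcal B_0,\ \mathcal B_1\cup\mathcal B_2,\dots\},\qquad\{\mathcal B_0,\ \mathcal B_1,\dots\}.$$

Within each block, reorder the zeros so that the connected components of the block's neighbour graph are consecutive. This is a unitary change of basis that does not depend on $\Phi$. Delete the entries between different components. Then $T_\Phi$ is within $\eta/2$ of a signed sum of three matrices. Each is block diagonal in a fixed orthonormal basis, and each of its blocks is the matrix $T_\Phi$ of one component.

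Fix a component, and let $t$ be the largest of its numbers $t_k$. Any two of its zeros satisfy $|a_j-a_k|\le n\sqrt\Lambda\,t$ and $t_jt_k\ge t^2\Lambda^{-4}$. Therefore $1/d_{jk}\le1+n^2\Lambda^5$. Move one of the zeros, $a_j$, to the origin. The resulting model space comes from a pair $(A,B)$ satisfying (2), in which $A^*$ is the backward shift and $B^*$ is evaluation at zero. For this pair $\kappa=1$, and

$$\tau\le\sum_k\frac4{d_{jk}}\le4n(1+n^2\Lambda^5).$$

So Proposition 3.5 gives a denoiser for the component, with accuracy $\eta/6$ and depth at most $C\log(n/\eta)$.

To define $\mathcal E(S)$, extract the same blocks from $S$, apply these denoisers, and form the same signed sum. The bias is at most $\eta/2+3\cdot\eta/6=\eta$. A compression of a normalized matrix is normalized, and the norm of a block-diagonal matrix is the largest norm of its blocks. Hence the variance parameter is at most nine times the largest one among the components. ∎

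We now combine these results into the main theorem.

**Theorem 3.7 (Sample complexity).** *Let Assumptions 2.1–2.3 hold, and let $y^1,\dots,y^M$ be independent steady-state snapshots. For $\varepsilon,\delta\in(0,1)$, put $\eta=\varepsilon/(4L(1+L))$. If $m=1$, use the denoiser of Proposition 3.6 and let $\ell=\log(n/\eta)$. Otherwise, use that of Proposition 3.5 and let $\ell=\lceil\log_2(5\tau)\rceil$. Suppose that*

$$M\ge C\mu\kappa m^2\,\eta^{-4}\,\ell^2\log^2(\ell/\eta)\,\log(2n/\delta).\tag{14}$$

*Then, with probability at least $1-\delta$, every solution of (4) with $\hat\Sigma$ from (9) gives a stabilizing gain $\hat K=K(\hat Q)$ such that*

$$\operatorname{err}(\hat K,\bar K)+J_{\bar Q}(\hat K)-J^\star(\bar Q)\le\varepsilon .$$

*In particular, for $m=1$ and fixed $\varepsilon,\delta,L,\mu$, it suffices to have $M=O((\log n)^3(\log\log n)^2)$, uniformly over all plants and costs that satisfy the assumptions.*

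*Proof.* Put $\gamma=1+L$. By Lemma 2.4, $\|\bar\Sigma\|\le\gamma$ and $\|\mathcal E(\bar\Sigma)-\bar\Sigma\|\le\gamma\eta$.

A snapshot has the form $y=H\xi$, where the infinite vector $\xi$ collects the independent scalar noise variables, and $\|H\|^2=\|\bar\Sigma+\Sigma_v\|\le2\gamma$. For a real symmetric Hilbert–Schmidt matrix $Y$,

$$\operatorname{Var}(\xi^TY\xi)=2\sum_{i\ne j}Y_{ij}^2+\sum_i(\mathbb E\xi_i^4-1)Y_{ii}^2\le\mu\|Y\|_F^2 .$$

For a complex $n\times n$ matrix $Y$, apply this to the symmetrized real and imaginary parts of $H^TYH$. It follows that

$$Z=\frac{yy^T-\Sigma_v-\bar\Sigma}{2\gamma\sqrt\mu}$$

is normalized. Thus $X=\mathcal E(yy^T-\Sigma_v)$ has mean $\mathcal E(\bar\Sigma)$, and

$$\|\mathbb EX^2\|\le4\gamma^2+4\mu\gamma^2V\le\sigma^2 .$$

We use the following result (Minsker, 2018, Thm. 3.1 and Rem. 2). If $X_1,\dots,X_M$ are i.i.d. Hermitian $n\times n$ matrices with $\|\mathbb EX_1^2\|\le\sigma^2$, and $\lambda=\sigma^{-1}\sqrt{r/M}$ for some $r>0$, then

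$$\mathbb P\Big(\Big\|\frac1{M\lambda}\sum_i\psi(\lambda X_i)-\mathbb EX_1\Big\|\ge\sigma\sqrt{r/M}\Big)\le2ne^{-r/2}.$$

Take $r=2\log(2n/\delta)$. By (13) and (14), $\sigma\sqrt{r/M}\le\gamma\eta$. Taking the entrywise real part does not increase the spectral norm. Hence $\|\hat\Sigma-\bar\Sigma\|\le2\gamma\eta$ with probability at least $1-\delta$. Lemma 3.2 then bounds the total error by $4L\gamma\eta=\varepsilon$. ∎

Optimality enters the proof twice. Lemma 3.2 uses it to pass from the covariance to the gain. Lemma 2.4 uses it to bound $\Phi$ at every frequency, which is what allows the inactive arcs to be discarded.

**Remark 3.8 (Unstable plants).** Suppose that $A$ is not stable, but that we know a matrix $0\preceq Q_0\preceq\bar Q$ whose Riccati equation has a stabilizing solution $P_0$. One can take $Q_0=0$ if $A$ has no eigenvalue on the unit circle. Let $K_0=K(Q_0)$ and $\Omega=I+B^TP_0B$. By (3), the substitution $u=K_0x+\Omega^{-1/2}u'$ gives the same kind of problem for the stable plant $(A+BK_0,\,B\Omega^{-1/2})$, with state cost $\bar Q-Q_0$ and noise factor $\Omega^{1/2}S_w$. Theorem 3.7 applies if the transformed problem satisfies Assumptions 2.2 and 2.3.

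## 4. An example with two inputs

We now show that the factor $\kappa$ in (14) is needed. Consider two delay lines of lengths $n_1\ge n_2$. With $e_t=u_t+\xi_t\in\mathbb R^2$ and $\xi_t$ standard Gaussian, the state is $x_t=(x_t',x_t'')$, where

$$x_t'=(e_{1,t-1},\dots,e_{1,t-n_1}),\qquad x_t''=(e_{2,t-1},\dots,e_{2,t-n_2}).$$

This plant satisfies Assumption 2.1 and (2). The matrix $F(z)F(z)^*$ is diagonal with entries $\sum_{k<n_i}|z|^{2k}$. Hence $\tau=n_1$ and $\kappa=n_1/n_2$.

**Proposition 4.1.** *For this plant, let $\hat K$ be any estimator based on $M$ independent stationary records of $N$ noise-free states. If $M(N+n_2)\le c_0n_1$, then there is a $\bar Q\succeq0$ with $\operatorname{tr}\bar Q\le5$ under which $\operatorname{err}(\hat K,\bar K)\ge c_0$ with probability at least $\frac12$.*

*Proof.* For small $c_0$ the hypothesis forces $n_1$ to be large. Take $c$ from Lemma 2.6, applied with $n_1$ in place of $n$. Choose a real polynomial $p$ of degree less than $n_1$ with $|p|^2=1-|c|^2$ on the circle, and define $Q_c$ by

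$$x^TQ_cx=\Big(x_1''-2\sum_{j\ge1}c_jx'_{j+1}\Big)^2+2\Big(\sum_{j\ge0}p_jx'_{j+1}\Big)^2,$$

where subscripts denote entries. Then $\operatorname{tr}Q_c=3+2\|c\|^2\le5$.

Put $k_t=\sum_jc_je_{1,t-j}$, which is a linear function of $x_t$. In steady state under any stabilizing gain, the first square has mean $\mathbb E(u_{2,t}-2k_t)^2+1$. The second has mean $\mathbb Ee_{1,t}^2-\mathbb Ek_t^2=\mathbb Eu_{1,t}^2+1-\mathbb Ek_t^2$. The average cost is therefore

$$3+3\,\mathbb Eu_{1,t}^2+2\,\mathbb E(u_{2,t}-k_t)^2 .$$

So the optimal law is $u_{1,t}=0$, $u_{2,t}=k_t$, which is stabilizing. Its return difference $W$ has norm at most two, so the proof of Lemma 2.4 gives $\bar\Sigma\succeq\frac14I$. A sufficiently small prediction error thus identifies $c$ within the family.

A record is a function of the sequence $e_1=\xi_1$ and of fewer than $N+n_2$ consecutive values of $e_2$. Given $e_1$, these values are independent with laws $\mathcal N(k_t,1)$. Since $\mathbb Ek_t^2=\|c\|^2\le1$, the Kullback–Leibler divergence of the data from their law at $c=0$ is at most $M(N+n_2)/2$. The family is exponentially large in $n_1$, so Fano's inequality (Tsybakov, 2009, Sec. 2.7) gives the claim. ∎

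With $N=1$, Proposition 4.1 and Theorem 3.7 show that these plants need $\kappa$ snapshots at a small fixed accuracy, up to factors polylogarithmic in $n$. Equal lengths give a polylogarithmic sample size, whereas $n_2=1$ requires $\Omega(n)$ samples even from an optimal expert.

The example also shows why we assumed that the noise enters through the actuators. Remove the first input but keep its noise, and take $n_2=1$. Neither the optimal law nor the data change. The result is a stable, though uncontrollable, single-input plant with a separate disturbance channel, for which $\Omega(n)$ snapshots are necessary.

## 5. Conclusions

We have studied how much data the knowledge of optimality saves in averaged cost per stage linear quadratic regulation. For known stable single-input plants with actuator noise, stationary data, and bounded cost and measurement noise, the worst-case sample size drops from linear to polylogarithmic in the state dimension. With several inputs, the guarantee degrades in proportion to the imbalance between the channels, and in general this cannot be avoided.

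Several questions remain open. We have not optimized the powers of $\varepsilon$, $L$ and $\log n$ in (14), and the bound is smaller than $n$ only for very large systems. We do not know whether any growth in $n$ is necessary for one input. It would also be of interest to treat unknown control weights, and to determine which disturbance channels other than the actuators still allow a sublinear sample size.
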